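# Domain Adaptation without Low-Dimensional Changes: One Source Suffices When the Change Is Smoother than the Source

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised domain adaptation needs an assumption that ties the unlabeled target to the labeled data. For latent causal models in which every mechanism may change, the available guarantee requires many source domains, a fixed mixing function, and finite-dimensional changes in the mechanisms of the label's children. We show that all three requirements can be dropped when the change is smoother than the source density. Take any source with $\alpha$ derivatives, and apply an arbitrarily small random perturbation to the noise distribution of one child of the label. Almost surely, this single source and the target features determine the target joint distribution. This holds simultaneously for all smooth changes of the structural functions, the label mechanism, and the mixing function. The recovery is Hölder stable, so polynomially many samples suffice. The change needs only $\beta>\alpha$ derivatives, and this threshold is sharp. For changes that reweight the source, we find the exact minimax exponent, and we show that a random change may be up to $n/2$ derivatives rougher than the source, where $n$ is the latent dimension.

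## 1 Introduction

In unsupervised domain adaptation, one observes features $X$ and labels $Y\in[C]$, $C\ge2$, in a source domain, and only features in a target domain. Write $p_y(x)$ and $q_y(x)$ for the two joint densities of $(X,Y)$. The target data reveal the sum $q_X=\sum_yq_y$, and the task is to recover its terms. This is impossible without a link between $q$ and $p$ (Ben-David et al., 2010).

Ng et al. (2025) study a general form of this problem, in which $X$ is a nonlinear mixture of latent causal variables and any mechanism may change. They first identify the latent parents, children, and spouses of $Y$, using more than $2n$ source domains and a condition on the graph. They then identify $q$ under two further assumptions: the mechanism of the children changes through finitely many parameters, and the resulting class-conditional families are linearly independent.

It is natural to expect that some such restriction is unavoidable. Any positive smooth conditional density can be turned into any other by changing a structural function. If all structural functions may change freely, the source seems to say nothing about the target.

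This argument relies on the source being as smooth as the change. Suppose that $q_X=w_1p_1+w_2p_2$ with unknown smooth weights, and that $p_1$ has a kink at a point where $p_2$ has none. The size of the kink in $q_X$ then reveals $w_1$ at that point. A typical density with finitely many derivatives has irregularities near every point, and they differ between classes. We show that they identify each class in the target, even after each class has been moved by its own unknown nonlinear map.

Our results are as follows.

- **Identifiability (Theorem 1).** For almost every perturbed source of smoothness $\alpha$, the marginal $q_X$ determines $q$, with Hölder stability, under all class-dependent deformations and reweightings of smoothness $\beta>\alpha$. For $\beta\le\alpha$, identifiability fails for every such source.
- **Random changes (Theorem 2).** For random reweightings, the threshold on the smoothness of the sample paths falls to $\alpha-n/2$. This is also sharp.
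- **Optimal rates (Theorem 3).** For reweightings, the minimax error with $N$ unlabeled samples is $N^{-r+o(1)}$, where $1/r=2\beta/(\beta-\alpha)+n/\beta$. The usual rate with target labels has $1/r=2+n/\beta$.

The exponent $\alpha$ is arbitrary, so the source may have the three derivatives that Ng et al. (2025) assume. No latent variable or graph has to be recovered.

## 2 Related Works

### 2.1 Domain Adaptation

Most identifiability results take one of two forms. The first keeps a conditional distribution or a latent block invariant. Examples are covariate shift (Shimodaira, 2000), label shift (Lipton et al., 2018), sparse joint shift (Chen et al., 2022), and partial disentanglement (Kong et al., 2022). The second lets the class-conditional distributions change through finitely many parameters. Examples are location-scale maps (Zhang et al., 2013), low-dimensional manifolds (Stojanov et al., 2019; Ng et al., 2025), and exponential tilts (Maity et al., 2023).

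Gulrajani and Hashimoto (2022) study when a map between two domains is identifiable. Shrestha et al. (2026) identify a nonlinear map using Jacobian sparsity and a paired sample. Differences between domains that are smoother than the source are used in transfer learning with target labels (Du et al., 2017).

To our knowledge, no earlier result identifies an unlabeled target in which each class undergoes an arbitrary smooth deformation and reweighting.

### 2.2 Identification from Irregularity

Other fields have used irregularity to make a decomposition unique. In rough path theory, a lower bound on the roughness of a path determines the coefficients of paths that it controls (Hairer and Pillai, 2013; Friz and Shekhar, 2013). Our Assumption 2 is a multivariate, higher-order condition of this kind.

In spatial statistics, a regression slope can be recovered under confounding from the fine-scale variation of the exposure (Paciorek, 2010). A margin of half the dimension, as in our Theorem 2, appears there for a constant slope between Gaussian fields (Datta and Stein, 2025).

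Our notion of a generic source follows the idea of prevalence. The combination of a covering argument with a small-ball estimate is familiar from embedding theorems (Sauer et al., 1991).

## 3 A Generative Model with Smooth Distribution Shift

In each domain $u\in\{S,\tau\}$, source or target, the latent variables $Z\in\mathbb R^n$ and the label follow a structural equation model over an unknown DAG:

$$
X=g^{(u)}(Z),\qquad Z_i=f_i^{(u)}(\mathrm{PA}(Z_i),\epsilon_i),\qquad P^{(u)}(Y=y\mid Z_{\rm pa})=\pi^{(u)}(y\mid Z_{\rm pa}).\tag{1}
$$

The functions $g^{(u)}$, $f_i^{(u)}$, and $\pi^{(u)}>0$ are $C^\infty$, and each $f_i^{(u)}$ is a diffeomorphism of $\mathbb R$ in its noise argument. These functions may be entirely different in the two domains. We express the features in arbitrary smooth coordinates on each domain's data manifold, so that $g^{(u)}$ is a diffeomorphism of $\mathbb R^n$.

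The domains share the positive, continuous noise densities. For a child of $Y$, the noise density may depend on the class. Equivalently, its exogenous noise has one component per class, and $Y$ selects the component that is used.

For $s>0$, let $C^s$ be the Hölder class with derivatives up to the largest integer $k<s$, the top ones being $(s-k)$-Hölder. Membership is meant locally unless a norm is specified. We write $\lesssim$ for inequality up to a constant, $\Omega=[0,1]^n$, and $\Omega^+=[-1,2]^n$. Statements about $\Omega$ apply equally to its translates.

**Definition 1 (Smooth change).** The target is a *$\beta$-smooth change* of the source if

$$
q_y=w_y\cdot(p_y\circ\varphi_y),\qquad y\in[C],\tag{2}
$$

where $w_y\in C^\beta$ and $\varphi_y:\mathbb R^n\to\mathbb R^n$ is a $C^{\beta+1}$ map with invertible Jacobian. It is a *reweighting* if every $\varphi_y$ is the identity.

Model (1) gives a $\beta$-smooth change for every $\beta$. To see this, fix $Y=y$. The map $e_y^{(u)}$ from features to noises is then a smooth diffeomorphism. The joint density in domain $u$ is $a_y^{(u)}\cdot(\nu_y\circ e_y^{(u)})$, where $\nu_y$ is the product of the noise densities and $a_y^{(u)}$ is smooth and positive. Hence (2) holds with

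$$
\varphi_y=(e_y^{(S)})^{-1}\circ e_y^{(\tau)},\qquad w_y=a_y^{(\tau)}/(a_y^{(S)}\circ\varphi_y).
$$

Smooth tilts of the noise densities can also be absorbed into $w_y$. Throughout, the $p_y$ are positive and continuous.

## 4 Identifiability Theory

Section 4.1 shows that the source must be irregular. Section 4.2 shows that generic irregularity is enough. Section 4.3 describes what can be transferred, and Section 4.4 applies this to random changes.

### 4.1 Non-Identifiability for Smooth Sources

**Proposition 1 (Exact criterion for reweightings).** *Distinct $\beta$-smooth reweightings of $p$ always have distinct feature marginals if and only if there is no nonempty open set on which some $p_y$ is a combination of the other class densities with $C^\beta$ coefficients.*

The proof is in Appendix A. For two classes, the criterion says that the source log-odds is not $C^\beta$ on any open set. For any number of classes, it fails if $p\in C^\alpha$ and $\beta\le\alpha$, because $p_1=(p_1/p_2)p_2$.

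### 4.2 Identifiability of Joint Distribution in Target Domain

Fix $\alpha>0$ and $0<\delta\le1/4$. Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $(0,1)$, and equal to one on $[1/4,3/4]$. With independent $\xi_{y,j,l}$ uniform on $[-1,1]$, define

$$
W_y(t)=\delta\sum_{j\ge0}\frac{2^{-j\alpha}}{(j+1)^2}\sum_{l\in\mathbb Z}\xi_{y,j,l}\,\chi(2^jt-l).\tag{3}
$$

Level $j$ has $C^\alpha$ norm $\lesssim\delta(j+1)^{-2}$. Thus every realization satisfies $\|W_y\|_{C^\alpha}\lesssim\delta$ and $|W_y|<1/2$.

**Assumption 1 (Perturbed source).** The source is $p_y=c_y\,p_y^0\cdot(1+W_y\circ t_y)$. Here $p^0$ is any fixed positive $C^\alpha$ joint density, each $t_y:\mathbb R^n\to\mathbb R$ is a fixed $C^\infty$ function without critical points, and $c_y\in[2/3,2]$ restores the mass of class $y$.

In model (1) with $C^\alpha$ noise densities, take $t_y$ to be the noise coordinate of one child of $Y$. Assumption 1 then multiplies that child's noise density in class $y$ by $c_y(1+W_y)$ and leaves the rest of the model unchanged. The learner is not given $p^0$, $t_y$, or $W_y$.

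Let $\mathcal C(\beta,L)$ be the set of tuples $(w_y,\varphi_y)_{y\in[C]}$ for which $\|w_y\|_{C^\beta}$, $\|\varphi_y\|_{C^{\beta+1}}$, and $\|(D\varphi_y)^{-1}\|$ are at most $L$ on $\Omega^+$. We do not require (2) to be normalized for these tuples.

**Theorem 1 (Identifiability and stability of the target distribution).** *Under Assumption 1, the following holds almost surely. For every $\beta>\alpha$ and every $L$, there is a finite $K$ such that any $q,q'$ given by (2) with tuples in $\mathcal C(\beta,L)$ satisfy*

$$
\max_y\sup_{\Omega}|q_y-q'_y|\le K\,\|q_X-q'_X\|_{L^1(\Omega^+)}^{\theta}.\tag{4}
$$

*The exponent $\theta\in(0,1)$ depends only on $\alpha,\beta,n$. In particular, almost surely, any two $\beta$-smooth changes with $\beta>\alpha$ and the same feature marginal have the same joint distribution.*

The proof is in Appendix B. The exceptional set of sources does not depend on the change, so the change may be chosen adversarially after seeing the source. Linear independence of the class-conditional families, which Ng et al. (2025) assume for finite-dimensional families, is here a conclusion for infinite-dimensional ones.

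**Corollary 1 (One child is necessary and generically sufficient).** *Consider model (1) with $C^\alpha$ noise densities.*

*(a) If $Y$ has no child, the target joint distribution is never identifiable.*

*(b) If $Y$ has a child whose noise densities are perturbed as above, then almost surely every model of the form (1) that matches $p$ and $q_X$ also matches $q$.*

For (a), changing $\pi^{(\tau)}$ alters $q$ and leaves $q_X$ fixed. For (b), the true and fitted targets are both smooth changes of the same $p$, so Theorem 1 applies. The fitted model may have the wrong DAG and the wrong latent variables.

### 4.3 Transfer of Labeled Statistics

For reweightings, the relevant property of the source can be stated without randomness. Partition $\Omega$ into cells $I$ of dyadic side length $h$, and set

$$
\kappa_k(h)=\min_I\ \inf_{(P_y)\ne0}\ \frac{\int_I\big|\sum_yP_y\,p_y\big|}{\sum_y\int_I|P_y|\,p_y}\in[0,1],
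$$

where the $P_y$ are polynomials of degree at most $k$. This measures how far the classes are from canceling within a cell. It depends only on the source.

**Assumption 2 (Rough source).** The source is *$\alpha$-rough*, meaning that $\liminf_{h\to0}h^{-\alpha}\kappa_k(h)>0$ for every $k$.

**Proposition 2.** *Under Assumption 1, the source is almost surely $\alpha'$-rough for every $\alpha'>\alpha$.*

The next lemma replaces any statistic of a labeled example, such as the loss of a classifier, by a statistic of the features alone. It is a local, higher-order version of the inversion used for label shift (Lipton et al., 2018). Functions on $\Omega$ are extended by zero.

**Lemma 1 (Label elimination).** *Suppose that $\kappa=\kappa_k(h)>0$. Let $f$ be bounded and measurable on $\Omega\times[C]$, and put $\|f\|_I=\sup_{I\times[C]}|f|$. There is a function $f_h^\flat$ on $\Omega$ such that, on every cell $I$, $|f_h^\flat|\le\|f\|_I/\kappa$ and*

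$$
\int_I\big(f_h^\flat(x)-f(x,y)\big)P(x)\,p_y(x)\,dx=0\qquad\text{for all }y\text{ and }\deg P\le k.\tag{5}
$$

*Consequently, every target $q_y=w_yp_y$ satisfies*

$$
\big|\mathbb E_qf_h^\flat(X)-\mathbb E_qf(X,Y)\big|\le\frac2\kappa\sum_I\|f\|_I\sum_y\inf_{\deg P\le k}\int_I|w_y-P|\,p_y.\tag{6}
$$

Both results are proved in Appendix C. Bound (6) concerns a single scale and holds for smooth sources too. It is informative whenever the change is much closer to a polynomial on each cell than the classes are to canceling.

### 4.4 Identifiability under Random Changes

The counterexamples behind Proposition 1 copy the fine structure of the source into the weights. A change drawn independently of that structure can be rougher and still be identified. Let $H^s$ denote the $L^2$ Sobolev space on $\mathbb R^n$.

**Definition 2 (Random reweighting).** Fix the source. A *random reweighting of order $s$* is $q_y=w_yp_y/\mathcal N$, where the $w_y$ are random nonnegative continuous functions, $\mathcal N\in(0,\infty)$ normalizes $q$, and

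$$
\mathbb E\Big(\int Gw_y\Big)^2\lesssim\|G\|_{H^{-s}}^2\qquad\text{for all bounded }G\text{ supported in }\Omega.\tag{7}
$$

An example is $w_y=\exp(\Gamma_y)$, where $\Gamma_y$ is a centered Matérn Gaussian field with spectral density proportional to $(1+|\omega|^2)^{-s}$ and $s>n/2$ (Appendix D). Its sample paths have smoothness only $s-n/2$.

**Theorem 2 (Identifiability under random changes).**

*(a) If the source is $\alpha$-rough, there is a rule, depending only on the source and $\alpha$, that almost surely recovers $q$ on $\Omega$ from $q_X$ under every random reweighting of order $s>\alpha$.*

*(b) If the source is $C^\alpha$ and $n/2<s<\alpha$, there is a random reweighting of order $s$ under which every measurable rule almost surely fails.*

The proof is in Appendix D. In particular, under Assumption 1 with $\alpha\le n/2$, every Matérn change of the log-densities is identified, however rough its paths are.

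## 5 Domain Adaptation Approach

**General changes.** Estimate the source densities by $\hat p_y$ and the target marginal by $\hat q_X$. Choose $(\hat w,\hat\varphi)\in\mathcal C(\beta,L)$ to minimize

$$
\sup_{\Omega^+}\Big|\sum_y\hat w_y\cdot(\hat p_y\circ\hat\varphi_y)-\hat q_X\Big|,
$$

and output $\hat q_y=\hat w_y\cdot(\hat p_y\circ\hat\varphi_y)$.

**Corollary 2 (Polynomial sample complexity).** *Suppose that (4) holds and the true change lies in $\mathcal C(\beta,L)$. Let $\zeta\le1$ bound the optimization error, the uniform error of each $\hat p_y$ on $\{|x|\le L\}$, and the uniform error of $\hat q_X$ on $\Omega^+$. Then $\max_y\sup_\Omega|\hat q_y-q_y|\lesssim\zeta^\theta$.*

The proof is in Appendix E. All the densities are Hölder continuous, so histograms make $\zeta$ polynomially small in the two sample sizes with high probability.

**Reweightings.** Here a linear estimator is optimal. Expand $w_y$ in piecewise polynomials on a coarse grid. Each coefficient is the target expectation of a labeled statistic, which Lemma 1 converts into an unlabeled statistic on a finer grid.

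Let $\mathcal W(\beta,L)$, with $L\ge2$, be the set of probability densities $q_y=w_yp_y$ with $\|w_y\|_{C^\beta(\Omega)}\le L$. For a known source and $N$ independent samples from $q_X$, define

$$
\mathcal R_N=\inf_{\hat q}\sup_{q\in\mathcal W(\beta,L)}\mathbb E\sum_y\int_\Omega|\hat q_y-q_y|,
\qquad
r=\Big(\frac{2\beta}{\beta-\alpha}+\frac n\beta\Big)^{-1}.
$$

This loss bounds the excess risk on $\Omega$ of the classifier $\arg\max_y\hat q_y$.

**Theorem 3 (Minimax rates).** *Let $\beta>\alpha>0$.*

*(a) If the source is $\alpha$-rough, then $\mathcal R_N\lesssim N^{-r}$. Moreover, for any $f$ on $\Omega\times[C]$ with $|f|\le1$, one can estimate $\mathbb E_qf(X,Y)$ with expected error $\lesssim N^{-(\beta-\alpha)/(2\beta)}$, uniformly over $\mathcal W(\beta,L)$.*

*(b) If the source is $C^\alpha$, then $\mathcal R_N\gtrsim N^{-r}$. Moreover, the minimax error for the class mass $\int_\Omega q_2$ is $\gtrsim N^{-(\beta-\alpha)/(2\beta)}$.*

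*Consequently, under Assumption 1, almost surely $\mathcal R_N=N^{-r+o(1)}$.*

The proof is in Appendix E. The exponent for a single expectation, such as the target error of a given classifier on $\Omega$, does not depend on the dimension. Both exponents tend to $1/2$ as $\beta\to\infty$ and to zero as $\beta\downarrow\alpha$.

## 6 Conclusion

One labeled source generically identifies the target even when every structural function and the mixing function change, provided that the label has a child. What transfers is the fine structure of the class densities. The gap in smoothness between the change and the source determines when adaptation is possible and, for reweightings, how many samples it takes.

The guarantee assumes that this fine structure persists across domains. It does not cover infinitely smooth sources, where restrictions such as those of Ng et al. (2025) remain necessary, and its constants deteriorate as the perturbation shrinks. We have not determined the optimal exponent under deformations or the optimal source sample size, and we make no computational or empirical claims.

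# Supplementary Material

## A Proof of Proposition 1

Suppose that two distinct reweightings have the same marginal. The differences $v_y=w_y-w_y'$ satisfy $\sum_yv_yp_y=0$. Some $v_y$ is nonzero on an open set, and dividing by it gives a relation of the stated form.

Conversely, multiply such a relation by a smooth bump supported in its open set. This gives compactly supported $v_y\in C^\beta$, not all zero, with $\sum_yv_yp_y=0$. For small $t\ne0$, the weights $1+tv_y$ are positive. They define a joint density that differs from $p$ and has the same feature marginal. ∎

## B Proof of Theorem 1

We first show that a fixed pair of changes is very unlikely to cancel on a small ball. We then take a union bound, using the fact that a smooth change is described on a small ball by finitely many Taylor coefficients. Write $\operatorname{avg}_B$ for the Lebesgue average over $B$.

### B.1 A Small-Ball Estimate

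**Lemma 2.** *Fix $\Lambda\ge1$, an integer $m\ge1$, and a class $y$. Let $B$ be a ball with center $x_0$ and radius $\rho$. Let $A,A',T,T'$ be deterministic continuous functions on $B$. Suppose that $T,T'$ are $\Lambda$-Lipschitz and that $\partial_vT\ge1/\Lambda$ on $B$ for some unit vector $v$. Suppose also that, for some $\mu>0$, one of the following holds:*

- *(i) $|T-T'|\le\rho^2$ and $|A-A'|\ge\mu$ on $B$;*
- *(ii) $|T(x_0)-T'(x_0)|\ge\rho^{2/3}$, and $|A|\ge\mu$ on $B$.*

*Let $G$ be a continuous random function independent of $W_y$, and set*

$$
F=G+A\cdot(1+W_y\circ T)-A'\cdot(1+W_y\circ T').
$$

*Then, for all sufficiently small $\rho$ and all $\lambda>0$,*

$$
\mathbb P\big(\operatorname{avg}_B|F|\le\lambda\big)\lesssim\Big(\frac{\lambda\log^2(1/\rho)}{\mu\rho^\alpha}\Big)^m.
$$

*The constant and the threshold on $\rho$ depend only on $n,\alpha,\delta,\Lambda,m$.*

*Proof.* Let $j$ be the least integer with $2^{-j}\le\rho/((m+1)\Lambda)$. The image under $T$ of the segment $\{x_0+tv:|t|\le\rho/2\}$ is an interval of length at least $\rho/\Lambda$. It therefore contains $m$ distinct dyadic intervals $D_1,\dots,D_m$ of length $2^{-j}$. Let $\xi_i$ be the coefficient in (3) of the level-$j$ bump of $W_y$ on $D_i$.

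Choose $x_i$ on the segment so that $T(x_i)$ is the midpoint of $D_i$. Let $B_i\subset B$ be the ball around $x_i$ of radius $2^{-j}/(8\Lambda)$, which is comparable to $\rho$. On $B_i$, the value of $T$ is within $2^{-j}/8$ of that midpoint. It thus lies in the middle half of $D_i$, where the bump equals one.

Take $\rho$ small enough that $\rho^2\le2^{-j}/8$ and $2\Lambda\rho<\rho^{2/3}$. In case (i), $T'(B_i)$ also lies in the middle half of $D_i$. In case (ii), $T'(B)$ is disjoint from $T(B)$, and hence from every $D_i$.

Condition on $G$ and on all coefficients of $W_y$ other than $\xi_1,\dots,\xi_m$. Then $\operatorname{avg}_{B_i}F$ is a constant plus $\sigma_i\xi_i$, where

$$
\sigma_i=\frac{\delta2^{-j\alpha}}{(j+1)^2}\times
\begin{cases}\operatorname{avg}_{B_i}(A-A')&\text{in case (i)},\\ \operatorname{avg}_{B_i}A&\text{in case (ii)}.\end{cases}
$$

The averaged function has constant sign by continuity, so $|\sigma_i|\gtrsim\mu\rho^\alpha/\log^2(1/\rho)$.

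If $\operatorname{avg}_B|F|\le\lambda$, then $|\operatorname{avg}_{B_i}F|\lesssim\lambda$ for every $i$. This confines each $\xi_i$ to an interval of length $\lesssim\lambda/|\sigma_i|$. The $\xi_i$ are independent and uniform, which gives the bound. ∎

### B.2 Proof of the Theorem

It suffices to treat one pair $(\beta,L)$. We can then intersect the probability-one events over rational $\beta>\alpha$ and integer $L$. Intersecting also over the integer translates of $\Omega$ gives the last assertion of the theorem.

Absorb $c_y$ into $w_y$, which at most doubles $L$. We may then take $p_y=p_y^0\cdot(1+W_y\circ t_y)$. Set

$$
a=\min(\alpha,1),\qquad\gamma=\min\big(\beta,(\beta+1)a\big),\qquad\eta=\min\Big(a,\frac{\gamma-\alpha}2\Big).
$$

Both entries in the definition of $\gamma$ exceed $\alpha$, so $\eta>0$.

For a tuple in $\mathcal C(\beta,L)$, write

$$
A_y=w_y\cdot(p_y^0\circ\varphi_y),\qquad T_y=t_y\circ\varphi_y,\qquad q_y=A_y\cdot(1+W_y\circ T_y).
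$$

On $\Omega^+$, the functions $A_y$ and $q_y$ are bounded in $C^a$. The gradients $\nabla T_y$ are bounded, bounded away from zero, and equicontinuous. These bounds are deterministic and uniform over the class. Hence the requirements on $T,T'$ in Lemma 2 hold on all small balls, with a common $\Lambda$.

**Step 1: a uniform lower bound on small balls.** A *configuration at scale $\rho$* consists of two tuples in $\mathcal C(\beta,L)$, a class $y$, and a ball $B\subset\Omega^+$ of radius $\rho$, such that $(A_y,A_y',T_y,T_y')$ satisfies (i) or (ii) with $\mu=\rho^\eta$. This definition does not involve $W$. Put $F=q_X-q_X'$. We claim that almost surely, for all sufficiently small dyadic $\rho$,

$$
\operatorname{avg}_B|F|\ge\rho^\gamma\quad\text{for every configuration at scale }\rho.\tag{8}
$$

Rescale $B$ to the unit ball by $x=x_0+\rho z$. As functions of $z$, all the weights are within $O(\rho^\beta)$ of their Taylor polynomials, and all the maps are within $O(\rho^{\beta+1})$ of theirs. The Taylor coefficients are bounded.

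Group the configurations by rounding all these coefficients to multiples of $\rho^{\beta+1}$. There are $O(\rho^{-D})$ groups, where $D$ depends only on $n,C,\beta$. Choose one representative from each nonempty group.

Within a group, the rescaled weights differ by $O(\rho^\beta)$ and the rescaled maps by $O(\rho^{\beta+1})$. Each $p_y$ has a deterministic $C^a$ bound on bounded sets. Therefore, for every realization of $W$, the rescaled functions $F$ within a group differ uniformly by at most

$$
O\big(\rho^\beta+\rho^{(\beta+1)a}\big)\le K_0\rho^\gamma .
$$

If (8) fails, some representative thus has $\operatorname{avg}_B|F|\le(K_0+1)\rho^\gamma$. Apply Lemma 2 to each representative, with $G$ the contribution of the classes other than $y$. The probability that this happens for some representative is

$$
\lesssim\rho^{-D}\big(\rho^{\gamma-\alpha-\eta}\log^2(1/\rho)\big)^m.
$$

Since $\gamma-\alpha-\eta>0$, this is summable over dyadic $\rho$ for a large fixed $m$. The Borel–Cantelli lemma proves (8).

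**Step 2: a difference between classes yields a configuration.** Fix a realization for which (8) holds at all dyadic $\rho\le h_0$, where $h_0\le1/2$. Take two tuples, a class $y$, and a point $x_0\in\Omega$ with $\varepsilon=|q_y(x_0)-q_y'(x_0)|>0$.

Let $h\le h_0$ be dyadic with $\varepsilon\ge K_1h^\eta$, where $K_1$ is a large constant. Since $\eta\le a$, this choice makes $\varepsilon$ dominate every $O(h^a)$ term below.

Suppose first that $|T_y-T_y'|\le h^2$ on $B(x_0,h)$. We have

$$
(A_y-A_y')(1+W_y\circ T_y)=q_y-q_y'+A_y'\cdot(W_y\circ T_y'-W_y\circ T_y).
$$

On that ball, the right side has absolute value at least $\varepsilon-O(h^a)\ge2h^\eta$. Hence $|A_y-A_y'|\ge h^\eta$ there. This is a configuration of type (i) at scale $\rho=h$.

Otherwise, $|T_y(x_1)-T_y'(x_1)|>h^2$ for some $x_1\in B(x_0,h)$. Exchanging the two tuples if necessary, assume $|q_y(x_0)|\ge\varepsilon/2$. On $B(x_1,h^3)$,

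$$
|A_y|\ge|q_y|/2\ge\varepsilon/4-O(h^a)\ge h^{3\eta}.
$$

This is a configuration of type (ii) at scale $\rho=h^3$.

**Step 3: conclusion.** In both cases, (8) gives

$$
\|F\|_{L^1(\Omega^+)}\gtrsim\rho^{n+\gamma}\ge h^{3(n+\gamma)}.
$$

Take the largest admissible $h$. Since $\varepsilon$ is bounded, $h\gtrsim\varepsilon^{1/\eta}$, with a constant that depends on $h_0$. This proves (4) with $\theta=\eta/(3(n+\gamma))$. ∎

## C Proof of Proposition 2 and Lemma 1

### C.1 Proof of Proposition 2

Fix $k$ and a rational $\alpha'>\alpha$, and absorb $c_y$ into $P_y$. On a cell $I$ of side $h$, normalize the polynomial tuples by $\max_y\sup_I|P_y|=1$. The denominator in $\kappa_k(h)$ is then $O(h^n)$. The normalized tuples have an $h^{\alpha'}$-net in the uniform norm of size $O(h^{-D})$, with $D$ independent of $h$.

Consider a tuple in the net. By equivalence of norms on polynomials, $|\nabla P_y|\lesssim1/h$ on $I$. So there are a class $y$ and a ball $B\subset I$, of radius comparable to $h$, on which $|P_y|\ge1/2$.

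Apply case (i) of Lemma 2 with $A=P_yp_y^0$, $A'=0$, $T=T'=t_y$, and $\mu$ a constant. For any fixed $K_0$,

$$
\mathbb P\Big(\operatorname{avg}_B\Big|\sum_{y'}P_{y'}p_{y'}\Big|\le K_0h^{\alpha'}\Big)\lesssim\big(h^{\alpha'-\alpha}\log^2(1/h)\big)^m.
$$

For large $m$, these probabilities are summable over the nets, the $h^{-n}$ cells, and all small dyadic $h$. Almost surely, none of the events occurs once $h$ is small enough.

Passing from a net tuple to a nearby tuple changes the average by $O(h^{\alpha'})$. If $K_0$ is large, the numerator in $\kappa_k(h)$ is therefore $\gtrsim h^{n+\alpha'}$ for every normalized tuple. Intersecting over $k$ and $\alpha'$ completes the proof. ∎

### C.2 Proof of Lemma 1

Fix a cell $I$. Since $\kappa>0$, the linear functional

$$
\sum_yP_yp_y\ \longmapsto\ \sum_y\int_If(x,y)P_y(x)p_y(x)\,dx
$$

is well defined on a subspace of $L^1(I)$, and its norm is at most $\|f\|_I/\kappa$. By the Hahn–Banach theorem, it is given by integration against some $f_h^\flat\in L^\infty(I)$ with that bound. This is (5).

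The difference in (6) equals $\sum_I\sum_y\int_I(f_h^\flat-f(\cdot,y))w_yp_y$. By (5), we may subtract any polynomial of degree at most $k$ from $w_y$ in each term. The bound follows from $|f_h^\flat-f|\le2\|f\|_I/\kappa$. ∎

## D Proof of Theorem 2

**Part (a).** Take $k=\lceil\alpha\rceil$. Condition (7) remains true when $s$ decreases, so we may assume $\alpha<s\le k+1$. For bounded $f$, put

$$
G_y=\big(f_h^\flat-f(\cdot,y)\big)p_y.
$$

Then $\|G_y\|_2\lesssim h^{-\alpha}$, and by (5), $G_y$ is orthogonal to the piecewise polynomials of degree at most $k$.

Let $\Pi_h$ be the $L^2(\Omega)$ projection onto those piecewise polynomials. We have $\|v-\Pi_hv\|_{L^2(\Omega)}\lesssim h^s\|v\|_{H^s}$. This is immediate for $s=0$, is the Bramble–Hilbert estimate for $s=k+1$, and follows between them by interpolation. By duality, $\|G_y\|_{H^{-s}}\lesssim h^{s-\alpha}$.

Now

$$
\mathcal N\cdot\big(\mathbb E_qf_h^\flat(X)-\mathbb E_qf(X,Y)\big)=\sum_y\int G_yw_y .
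$$

By (7), the second moment of the right side is $O(h^{2(s-\alpha)})$, which is summable over dyadic $h$. Hence $\int f_h^\flat q_X\to\mathbb E_qf(X,Y)$ almost surely.

The rule computes these limits for the countably many indicators of a dyadic cube and a class. They determine $q$ on $\Omega$.

**Part (b).** Let $\Gamma_1,\dots,\Gamma_C$ be independent Matérn fields of order $s$, and let $\psi\ne0$ be a smooth bump supported in $\Omega$. Put $w_y=1+\psi\Gamma_y$, and condition on

$$
E=\Big\{\max_y\|\psi\Gamma_y\|_\infty<1/2\Big\}.
$$

The fields are continuous because $s>n/2$. The event $E$ has positive probability, as does every centered ball under a centered Gaussian measure on a separable Banach space.

Before conditioning, the second moment in (7) is $\lesssim(\int G)^2+\|\psi G\|_{H^{-s}}^2\lesssim\|G\|_{H^{-s}}^2$. Conditioning multiplies this bound by at most $1/\mathbb P(E)$. So the reweighting has order $s$.

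The Cameron–Martin space of each field is $H^s$, and translation by an element of that space preserves null sets (Bogachev, 1998). Since $p\in C^\alpha$ and $\alpha>s$, all components of

$$
V=(\psi p_2,\,-\psi p_1,\,0,\dots,0)
$$

lie in $H^s$. Replacing $\Gamma$ by $\Gamma+tV$ leaves $\sum_yw_yp_y$ unchanged, and changes $w_1p_1$ when $t\ne0$.

Let $U\subset E$ be the set of fields on which a given rule succeeds. The rule cannot succeed on both $\Gamma+tV$ and $\Gamma+t'V$ for $t\ne t'$. Hence the sets $U-tV$, $t\in\mathbb R$, are pairwise disjoint. If $\mathbb P(U)>0$, all of these uncountably many sets have positive probability, which is impossible. ∎

**The example after Definition 2.** Let $R$ be the covariance function of $\Gamma_y$. The second-moment kernel of $\exp(\Gamma_y)$ is a constant times $1+\sum_{j\ge1}R^j/j!$.

For $s>n/2$, the function $S(\omega)=(1+|\omega|^2)^{-s}$ is integrable. It satisfies $S*S\lesssim S$, because one of the two arguments in the convolution has norm at least $|\omega|/2$. Thus $R^j$ has spectral density at most $K^jS$ for a constant $K$, and the series has spectral density $\lesssim S$. The constant term contributes $(\int G)^2\lesssim\|G\|^2_{H^{-s}}$ for $G$ supported in $\Omega$. This verifies (7).

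## E Proof of Corollary 2 and Theorem 3

### E.1 Proof of Corollary 2

For any tuple in $\mathcal C(\beta,L)$, replacing $p$ by $\hat p$ changes each term of (2) by at most $L\zeta$. The true tuple therefore has objective value $O(\zeta)$, and so does the selected tuple. It follows that $\sum_y\hat w_y\cdot(p_y\circ\hat\varphi_y)$ is within $O(\zeta)$ of $q_X$ on $\Omega^+$. Apply (4), and replace $p$ by $\hat p$ once more. ∎

### E.2 Proof of Theorem 3

Let $\varepsilon=N^{-r}$ with $N$ large. Choose dyadic side lengths $h\le b$ with

$$
h\asymp\varepsilon^{1/(\beta-\alpha)},\qquad b\asymp\varepsilon^{1/\beta}.
$$

The definition of $r$ gives

$$
N\,b^n\,\varepsilon^2h^{2\alpha}\asymp1.\tag{9}
$$

Let $J$ range over the cubes of side $b$ that partition $\Omega$.

**Upper bound.** Let $k$ be the largest integer below $\beta$. On each $J$, take an orthonormal basis $(e_{J,i})_i$ of the polynomials of degree at most $k$, extended by zero, so that $|e_{J,i}|\lesssim b^{-n/2}$. The coefficient $\int e_{J,i}w_y$ equals $\mathbb E_qf(X,Y)$ for

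$$
f(x,y')=\mathbf 1\{y'=y\}\,e_{J,i}(x)/p_y(x).
$$

Estimate it by the sample mean of $f_h^\flat(X)$.

The function $f_h^\flat$ is supported in $J$ and is bounded by $O(h^{-\alpha}b^{-n/2})$. Since $q_X$ is bounded on $\Omega$, the variance is $O(h^{-2\alpha}/N)$. By (6) and Taylor's theorem, the bias is $O(h^{\beta-\alpha}b^{n/2})$.

There are $O(b^{-n})$ coefficients, and projecting $w_y$ onto their span costs $O(b^\beta)$ in $L^2$. The resulting estimate therefore satisfies

$$
\mathbb E\|\hat w_y-w_y\|^2_{L^2(\Omega)}\lesssim b^{2\beta}+h^{2(\beta-\alpha)}+\frac{h^{-2\alpha}}{Nb^n}\lesssim\varepsilon^2,
$$

where the last step uses (9). Taking $\hat q_y=\hat w_yp_y$ gives $\mathcal R_N\lesssim\varepsilon$.

For a single $f$ with $|f|\le1$, the sample mean of $f_h^\flat$ has expected error $O(h^{\beta-\alpha}+h^{-\alpha}N^{-1/2})$. Choosing $h\asymp N^{-1/(2\beta)}$ completes part (a).

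**Lower bound.** Let $p_y^h$ be the convolution of $p_y$, at bandwidth $h$, with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,\lceil\alpha\rceil$ vanish. Since $p_y\in C^\alpha$, the standard mollification bounds give

$$
\sup_\Omega|p_y^h-p_y|\lesssim h^\alpha,\qquad\|p_y^h\|_{C^\beta(\Omega)}\lesssim h^{\alpha-\beta}.
$$

In particular, $p_2^hp_1-p_1^hp_2=O(h^\alpha)$ on $\Omega$.

Let $\psi_J$ be a fixed nonnegative, nonzero smooth bump, rescaled to have support in the interior of $J$. For a small constant $c>0$, set

$$
v_{J,1}=c\varepsilon\,\psi_J\,(p_2^h-d_J),\qquad v_{J,2}=-c\varepsilon\,\psi_J\,p_1^h,\qquad d_J=\frac{\int\psi_J(p_2^hp_1-p_1^hp_2)}{\int\psi_Jp_1},
$$

and $v_{J,y}=0$ for $y>2$. Then $d_J=O(h^\alpha)$. The function $\sum_yv_{J,y}p_y$ has integral zero and is bounded by $O(c\varepsilon h^\alpha)$.

For a binary vector $\sigma=(\sigma_J)$, put $w_y^\sigma=1+\sum_J\sigma_Jv_{J,y}$. The product estimate $\|fg\|_{C^\beta}\lesssim\|f\|_{C^\beta}\|g\|_\infty+\|f\|_\infty\|g\|_{C^\beta}$ gives

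$$
\|w_y^\sigma-1\|_{C^\beta(\Omega)}\lesssim c\varepsilon\,(b^{-\beta}+h^{\alpha-\beta})\lesssim c.
$$

For small $c$, every $q_y^\sigma=w_y^\sigma p_y$ therefore lies in $\mathcal W(\beta,L)$, and the marginals $q_X^\sigma$ are uniformly bounded below on $\Omega$.

Flipping $\sigma_J$ changes the joint density only on $J$, by $\gtrsim c\varepsilon b^n$ in $L^1$. The $\chi^2$ divergence between the two feature marginals is $O(c^2\varepsilon^2h^{2\alpha}b^n)$, which is $O(c^2/N)$ by (9). For small $c$, the laws of the two unlabeled samples are thus within $1/2$ in total variation.

We conclude by Assouad's argument (Tsybakov, 2009). Under a uniform prior on $\sigma$, any guess of $\sigma_J$ is wrong with probability at least $1/4$. Guessing the candidate closer to $\hat q$ in $L^1(J)$ shows that the expected loss on $J$ is $\gtrsim\varepsilon b^n$. Summing over the $b^{-n}$ cubes gives $\mathcal R_N\gtrsim\varepsilon$.

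For the class mass, use the same construction with $b=1$, $h=N^{-1/(2\beta)}$, and $\varepsilon=h^{\beta-\alpha}$. The norm bound and (9) still hold. The two sample laws are within $1/2$ in total variation, while the two values of $\int_\Omega q_2$ differ by $\gtrsim\varepsilon$. This proves part (b).

Finally, under Assumption 1 the source is $C^\alpha$, and by Proposition 2 it is almost surely $\alpha'$-rough for all $\alpha'>\alpha$. Applying (b) with $\alpha$ and (a) with $\alpha'\downarrow\alpha$ gives $\mathcal R_N=N^{-r+o(1)}$. ∎
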